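\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\one}{\mathbf{e}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\coNP}{\mathrm{co}\mathcal{NP}}

\title{Polynomial-Size Formulations that Dominate $K$-Adaptability \\ in Fair Robust Graph Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions on social networks often require choosing monitors that cover every demographic group even when some of the monitors fail. Rahmattalabi et al.\ approximate this problem by its $K$-adaptability counterpart, which they write as a mixed-integer linear program (MILP) with $(N+1)^K$ blocks of constraints for a network with $N$ nodes. We remove the exponential dependence on $K$ with no loss in the coverage or fairness guarantee. Our MILP has $2K(K+2)N^2$ blocks and the same binary variables. Its optimal value is at least the $K$-adaptability value, and each of its feasible solutions is fair and attains its stated coverage in every failure scenario. The construction is randomized and fails with probability at most $2^{-N}$. We also give a deterministic construction in time polynomial in the input length and $K$, and we characterize the classes of uncertainty sets for which one exists. Unless $\NP=\coNP$, no polynomial-time construction can always match the $K$-adaptability value exactly.
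\end{abstract}

\section{Introduction}

\textbf{Motivation.} In the \emph{robust graph covering problem with fairness constraints}, a planner selects a few members of a social network to watch over their neighbors. Some of these monitors will turn out to be unavailable. The planner maximizes the number of people covered in the worst case, and must cover a prescribed fraction of each group whatever failures occur. Rahmattalabi et al.~\cite{source} introduced the problem for suicide prevention and landslide risk management.

Their solution method fixes $K$ candidate sets of covered nodes in advance, called covering schemes, and requires that one of them remain fully covered in each scenario. This \emph{$K$-adaptability counterpart} is a conservative approximation whose value is nondecreasing in $K$. Their main theorem~\cite[Theorem~1]{source} reformulates it, for upward closed uncertainty sets, as an MILP with $(N+1)^K$ blocks of constraints, where $N$ is the number of nodes. They report that the exponential growth kept their experiments to $K\le 3$. Table~\ref{tab:size} shows the block counts for their largest network.

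\begin{table}[t]
\small\centering
\begin{tabular}{lcccccc}
\toprule
Formulation & Number of blocks & $K=2$ & $K=3$ & $K=4$ & $K=5$ & $K=10$\\
\midrule
\cite[Theorem 1]{source} & $(N+1)^K$ & $3.3\cdot10^4$ & $6.1\cdot10^6$ & $1.1\cdot10^9$ & $2.1\cdot10^{11}$ & $4.2\cdot10^{22}$\\
Theorem~\ref{thm:main}(a) & $2K(K+2)N^2$ & $5.3\cdot10^5$ & $9.9\cdot10^5$ & $1.6\cdot10^6$ & $2.3\cdot10^{6}$ & $7.9\cdot10^{6}$\\
Theorem~\ref{thm:main}(b) & $K\sum_{j=1}^K\binom Nj$ & $3.3\cdot10^4$ & $3.0\cdot10^6$ & $1.8\cdot10^8$ & $8.1\cdot10^{9}$ & $9.1\cdot10^{16}$\\
\bottomrule
\end{tabular}
\caption{Number of constraint blocks for $N=182$, the size of the network \texttt{MFP2} in~\cite{source}. In all three formulations a block has size polynomial in the input and $K$, and the guaranteed coverage is at least the $K$-adaptability value.}
\label{tab:size}
\end{table}

\textbf{Proposed Approach and Contributions.} The covering schemes are never implemented. They only certify the coverage achieved by the monitors. A formulation therefore need not detect every scenario that defeats all $K$ schemes. It has to detect one only when the monitors really do miss a coverage target. We show that in this case a defeating scenario is found with constant probability by $KN$ simple random tests, and that each test can be written with linear constraints.

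Our contributions are as follows. \emph{(i)} For every uncertainty set allowed in~\cite{source}, we give an MILP with $2K(K+2)N^2$ blocks whose value lies between the $K$-adaptability value and the true robust optimum. It is drawn at random and is correct with probability at least $1-2^{-N}$. A different choice of blocks reproduces the exact reformulation result of~\cite{source} with fewer blocks (Theorem~\ref{thm:main}). \emph{(ii)} We obtain the same bounds on the value by a deterministic polynomial-time construction, and we replace upward closedness by a condition that is necessary and sufficient (Theorem~\ref{thm:det}). \emph{(iii)} We show that, unless $\NP=\coNP$, polynomial-time formulations cannot be exact, and the dependence on $K$ cannot be lowered from polynomial to polylogarithmic (Propositions~\ref{prop:exact} and~\ref{prop:logK}). \emph{(iv)} We give a constraint generation method in which the number of subproblems per iteration is proportional to $KN$, up to a logarithmic factor (Proposition~\ref{prop:cg}).

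\textbf{Related Work.} We build on three lines of research.

\textit{Robust Optimization.} Finite adaptability is due to Bertsimas and Caramanis~\cite{bc}. Hanasusanto, Kuhn and Wiesemann~\cite{hkw} derived MILPs for binary recourse. These are polynomial in $K$ when only the objective is uncertain, and exponential in $K$ when the constraints are uncertain, as they are here. In the latter case they also proved that evaluating given policies is $\NP$-hard when $K$ is not fixed. The papers~\cite{rvt,source} carry their formulation over to discrete uncertainty sets. Subramanyam, Gounaris and Wiesemann~\cite{sgw} replace the single large formulation by a branch-and-bound search. Kurtz~\cite{kurtz} bounds the number of policies needed for optimality. Poss et al.~\cite{poss} classify the complexity of $K$-adaptability, which for general discrete uncertainty sets and discrete decisions is $\Sigma_2^p$-complete already for fixed $K$. For the covering problem, we know of no earlier formulation that is polynomial in both $N$ and $K$ and retains the $K$-adaptability guarantee.

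\textit{Robust Covering.} Approximation algorithms are known for submodular maximization under deletions~\cite{osu} and for robust cover with several submodular constraints~\cite{nt}. An exact single-level formulation can be obtained by listing all failure patterns, see e.g.~\cite{miao}. Its size is exponential in the number of failures. The size of our formulation does not depend on that number.

\textit{Transversals and Sampling.} Our tests produce transversals of the covering schemes. Their complements play the role of the independent covering families that Angluin and Chen~\cite{ac} use to learn hypergraphs. The bounds in~\cite{ac} are exponential in the edge size, which here is the coverage and can be of order $N$. Our analysis uses random orderings in the manner of Lubell~\cite{lubell}, and it samples from a union of sets one set at a time, as in Karp and Luby~\cite{kl}. Our derandomization combines pairwise independence with expander walks, as is standard in hitting set constructions such as~\cite{llsz}.

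\section{Fair and Robust Graph Covering Problem}\label{sec:problem}

We use the model of~\cite{source}. Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph on $\mathcal N=\{1,\dots,N\}$, with loops allowed, and let $\delta(n):=\{\nu:(\nu,n)\in\mathcal E\}$. The nodes are partitioned into nonempty groups $\mathcal N_c$, $c\in\mathcal C:=\{1,\dots,C\}$. We also put $\mathcal N_0:=\mathcal N$ and $\mathcal C_0:=\mathcal C\cup\{0\}$. We write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of a set $S$.

A choice of monitors is a vector $\bm x\in\mathcal X:=\{\bm x\in\{0,1\}^N:\one^\top\bm x\le I\}$. A scenario is a vector $\bm\xi$ in a nonempty uncertainty set $\Xi\subseteq\{0,1\}^N$, where $\xi_\nu=0$ means that $\nu$ fails. The basic example is the \emph{budget set}, in which any set of at most $J$ nodes may fail. Node $n$ is \emph{covered} if $\sum_{\nu\in\delta(n)}\xi_\nu x_\nu\ge1$. For $c\in\mathcal C_0$, let $F_c(\bm x,\bm\xi)$ be the number of covered nodes in $\mathcal N_c$. Given $W\in[0,1]$, we call $\bm x$ \emph{fair} if $F_c(\bm x,\bm\xi)\ge W|\mathcal N_c|$ for all $c\in\mathcal C$ and $\bm\xi\in\Xi$. The problem to be solved is
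\[
\OPT:=\max_{\bm x\in\mathcal X}\val(\bm x),\qquad
\val(\bm x):=\begin{cases}\min_{\bm\xi\in\Xi}F_0(\bm x,\bm\xi)&\text{if $\bm x$ is fair,}\\-\infty&\text{otherwise.}\end{cases}
\]

\textbf{$K$-adaptability Counterpart.} A \emph{covering scheme} is an element of
\[
\mathcal Y:=\Big\{\bm y\in\{0,1\}^N:\sum_{n\in\mathcal N_c}y_n\ge W|\mathcal N_c|\ \ \forall c\in\mathcal C\Big\}.
\]
With $\mathcal K:=\{1,\dots,K\}$ and $\max\emptyset:=-\infty$, the $K$-adaptability counterpart is $\OPT_K:=\max_{\bm x\in\mathcal X}\val_K(\bm x)$, where
\begin{equation}\label{eq:kadapt}
\val_K(\bm x):=\max_{\bm y^1,\dots,\bm y^K\in\mathcal Y}\ \min_{\bm\xi\in\Xi}\ \max_{k\in\mathcal K}\Big\{\one^\top\bm y^k:\ y^k_n\le\sum_{\nu\in\delta(n)}\xi_\nu x_\nu\ \ \forall n\in\mathcal N\Big\}.
\end{equation}
A scheme is feasible in a scenario exactly when all of its nodes are covered, so $\val_K\le\val$. Equality holds for $K\ge2^N$, because the covered sets of all scenarios can then serve as schemes.

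\begin{definition}[Dominating Formulation]\label{def:dom}
Consider an MILP that maximizes a real variable $\tau$ and whose variables include $\bm x\in\mathcal X$. It is a \emph{$K$-dominating formulation} of an instance if
\begin{itemize}
\item[\rm(D1)] every $(\bm x,\tau)\in\mathcal X\times\mathbb R$ with $\tau\le\val_K(\bm x)$ extends to a feasible solution, and
\item[\rm(D2)] every feasible solution satisfies $\tau\le\val(\bm x)$.
\end{itemize}
It is \emph{exact} if, in addition, every feasible solution satisfies $\tau\le\val_K(\bm x)$.
\end{definition}

Theorem~1 of~\cite{source} concerns exact formulations. Any $K$-dominating formulation gives the planner guarantees that are at least as strong. It is feasible for every fairness level $W$ at which the $K$-adaptability counterpart is feasible. Moreover, in an optimal solution the monitors $\bm x^\star$ are fair and
\[
\OPT_K\ \le\ \tau^\star\ \le\ \val(\bm x^\star)\ \le\ \OPT .
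\]
Complete proofs of the results below are given in the supplemental material.

\section{Price of Exactness}\label{sec:price}

We first show which improvements of the bound $(N+1)^K$ are out of reach. Both propositions of this section hold even for the budget set with $C=1$, $W=0$ and $I=N$. The first extends the hardness of evaluating given policies~\cite{hkw} to the covering problem with optimized schemes.

\begin{proposition}\label{prop:exact}
If exact formulations can be computed in time polynomial in $N$ and $K$, then $\NP=\coNP$. If they can be computed in time $f(K)N^{o(K)}$ for some function $f$, then for every $\epsilon>0$ the unsatisfiable 3-CNF formulas with $n$ variables can be recognized in nondeterministic time $O(2^{\epsilon n})$.
\end{proposition}

\begin{proof}[Proof Sketch]
Split the variables of a formula into $K$ parts, and create one node for each assignment to each part. Suitable scenarios force the $k$th scheme to consist of the assignments to the $k$th part. A scenario then defeats all schemes exactly when it uncovers $K$ partial assignments that together satisfy the formula.
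\end{proof}

A small formulation must therefore be allowed to do better than $K$-adaptability on some instances. Even with this freedom, the dependence on $K$ cannot be polylogarithmic.

\begin{proposition}\label{prop:logK}
If $K$-dominating formulations can be computed in time polynomial in $N$ and $\log K$, then $\NP=\coNP$.
\end{proposition}

\section{Solution Approach}\label{sec:solution}

We first restate (D1) and (D2) in terms of transversals. We then introduce a random test that finds the relevant transversals, and express it by linear constraints. Last, we remove the randomness.

\textbf{Equivalent Reformulation.} Given schemes $\bm y=(\bm y^1,\dots,\bm y^K)$, let $Y_k:=\{n:y^k_n=1\}$. We use three notions.
\begin{itemize}
\item A set $T\subseteq\mathcal N$ is a \emph{transversal} if it meets every $Y_k$.
\item Given $\bm x$, a set $T\subseteq\mathcal N$ is \emph{exposed} if some scenario leaves all of its nodes uncovered. Subsets of exposed sets are exposed.
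\item For $D\subseteq V\subseteq\mathcal N$, the set $D$ is \emph{large in $V$} if $|V\setminus D|<|Y_k\cap V|$ for every $k$. Such a set is a transversal.
\end{itemize}

\begin{lemma}\label{lem:reform}
Let $\bm x\in\mathcal X$ and $\tau\in\mathbb R$.
\begin{itemize}
\item[\rm(a)] We have $\tau\le\val_K(\bm x)$ if and only if there are $\bm y^1,\dots,\bm y^K\in\mathcal Y$ such that $|Y_k|\ge\tau$ for all $k$ and no transversal is exposed.
\item[\rm(b)] Let $\bm y^1,\dots,\bm y^K\in\mathcal Y$ satisfy $|Y_k|\ge\tau$ for all $k$. If $\tau>\val(\bm x)$, then for some $c\in\mathcal C_0$ there is an exposed set that is large in $\mathcal N_c$.
\end{itemize}
\end{lemma}

An exact formulation must ensure that no transversal is exposed. For a dominating formulation, it suffices to check a list of transversals such that every large set contains one of them.

\textbf{Random Probes.} A \emph{probe} is a pair $p=(k,\sigma)$, where $k\in\mathcal K$ and $\sigma=(\sigma_1,\dots,\sigma_m)$ is a nonempty sequence of distinct nodes. Given $\bm y$, it defines the increasing chain
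\[
T_j:=\{\sigma_1\}\cup\big(\{\sigma_2,\dots,\sigma_j\}\setminus Y_k\big),\qquad j=1,\dots,m.
\]
The \emph{output} of $p$ is the first $T_j$ that is a transversal, if there is one. The probe \emph{rejects} $(\bm x,\bm y)$ if it has an output and that output is exposed. Otherwise it \emph{accepts}.

A \emph{round on $V\subseteq\mathcal N$} consists of $K|V|$ random probes. Draw independent uniformly random orderings $\pi^1,\dots,\pi^K$ of $V$. For each $k\in\mathcal K$ and $v\in V$, take the probe $(k,\sigma)$ in which $\sigma$ is $\pi^k$ with $v$ moved to the front. A round is drawn without knowledge of $\bm x$ or $\bm y$. The next lemma is the key step.

\begin{lemma}\label{lem:round}
Fix $\bm y$ and a set $D$ that is large in $V$. With probability at least $1-\exp(-1)$, some probe of a round on $V$ has an output contained in $D$.
\end{lemma}

\begin{proof}[Proof Sketch]
Read $D$ in random order, and stop as soon as one further node of $D$ would complete a transversal. The nodes read so far miss some $Y_k$. Since $V\setminus Y_k$ is smaller than $D$, a random ordering of $V\setminus Y_k$ is at least as likely to begin with this sequence as a random ordering of $D$ is. Hence the success probabilities of $\pi^1,\dots,\pi^K$ sum to at least one.
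\end{proof}

\textbf{Reformulation as an MILP.} The following assumption is implied by Assumption~3 of~\cite{source}, which asks for upward closedness of the linear relaxation as well.

\begin{assumption}\label{ass:up}
We have $\Xi=\{\bm\xi\in\{0,1\}^N:\bm a_r^\top\bm\xi\ge b_r,\ r=1,\dots,R\}$, and every binary vector that is componentwise at least as large as an element of $\Xi$ belongs to $\Xi$.
\end{assumption}

We scale the rows so that a binary vector that violates a row violates it by at least one. This is always possible, and it is automatic for integer data.

For a probe $p=(k,\sigma)$, abbreviate $z_1:=1$ and $z_j:=1-y^k_{\sigma_j}$ for $2\le j\le m$. The \emph{block} $\mathcal B(p)$ is the following system. It has its own nonnegative continuous variables $w_{lj}$, $u_j$, $\mu_r$ and $\bm f^r\in\mathbb R^N_+$, and the indices range over $l\in\mathcal K$, $1\le j\le m$, $1\le r\le R$ and $\nu\in\mathcal N$.
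\begin{subequations}\label{eq:block}
\begin{align}
&w_{l0}=1,\qquad w_{lj}\le w_{l,j-1},\qquad w_{lj}\le2-z_j-y^l_{\sigma_j}&&\forall l,j,\label{eq:b1}\\
&u_j\le z_j,\qquad u_j\le\sum_{l}w_{l,j-1}&&\forall j,\label{eq:b2}\\
&\sum_r f^r_\nu\le x_\nu,\qquad \sum_r f^r_\nu\le\sum_{j:\,\nu\in\delta(\sigma_j)}u_j&&\forall\nu,\label{eq:b3}\\
&\bm f^r\le\mu_r\one,\qquad \bm a_r^\top(\mu_r\one-\bm f^r)\le(b_r-1)\mu_r&&\forall r,\label{eq:b4}\\
&\sum_r\mu_r+\sum_l w_{lm}\ge1.\label{eq:b5}
\end{align}
\end{subequations}
The variable $w_{lj}$ can be positive only while $T_j$ misses $Y_l$. If the probe has an output, then $\bm u$ is supported on it and each $\bm f^r$ is supported on the monitors that cover it. The last two lines say that the failure of these monitors would violate some row of $\Xi$. They follow the disjunctive formulation of Balas~\cite{balas}. A block is linear in all variables, including $\bm x$ and $\bm y$, and has $O(N(K+R))$ variables and constraints.

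\begin{proposition}\label{prop:block}
Under Assumption~\ref{ass:up}, for binary $\bm x$ and $\bm y$, the block $\mathcal B(p)$ is feasible if and only if $p$ accepts $(\bm x,\bm y)$.
\end{proposition}

For a family $\mathcal P$ of probes, consider the MILP
\begin{equation}\label{eq:milp}
\begin{array}{cll}
\max&\tau\\
\text{s.t.}&\tau\in\mathbb R,\quad\bm x\in\mathcal X,\\
&\bm y^k\in\mathcal Y,\quad\tau\le\one^\top\bm y^k&\forall k\in\mathcal K,\\
&\mathcal B(p)&\forall p\in\mathcal P.
\end{array}
\end{equation}
Its only integer variables are $\bm x,\bm y^1,\dots,\bm y^K$.

\begin{theorem}\label{thm:main}
Fix $N$, $K$ and the groups.
\begin{itemize}
\item[\rm(a)] Let $\mathcal P$ consist of $(K+2)N$ independent rounds on $\mathcal N_c$ for each $c\in\mathcal C_0$. With probability at least $1-2^{-N}$, Problem~\eqref{eq:milp} is a $K$-dominating formulation simultaneously for all $\mathcal E$, $I$, $W$ and all $\Xi$ satisfying Assumption~\ref{ass:up}. It has $2K(K+2)N^2$ blocks, and hence $O(K^2N^3(K+R))$ variables and constraints.
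\item[\rm(b)] Let $\mathcal P$ consist of all probes $(k,\sigma)$ in which $\sigma$ is increasing and has length at most $K$. Under Assumption~\ref{ass:up}, Problem~\eqref{eq:milp} is an exact formulation. It has $K\sum_{j=1}^K\binom Nj<(N+1)^K$ blocks.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
A probe rejects only if a transversal is exposed, so (D1) holds for every $\mathcal P$. In (a), Lemma~\ref{lem:round} and a union bound over all schemes and large sets show that every large set contains the output of a probe. Lemma~\ref{lem:reform}(b) then gives (D2). In (b), every minimal transversal is the output of a probe.
\end{proof}

In part (a), the schemes of a feasible solution may all be infeasible in some scenario. The theorem asserts that the monitors are nevertheless fair and cover at least $\tau$ nodes in every scenario.

\textbf{Deterministic Construction and General Uncertainty Sets.} A suitable list of transversals can also be found without randomness, if it may depend on the schemes.

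\begin{lemma}\label{lem:list}
There is a deterministic algorithm that, given $Y_1,\dots,Y_K\subseteq V$, computes in time polynomial in $|V|$ and $K$ a list of transversals such that every set that is large in $V$ contains a member of the list.
\end{lemma}

We now drop Assumption~\ref{ass:up}. Let $\mathfrak U$ be any class of nonempty uncertainty sets, where each $\Xi\subseteq\{0,1\}^N$ is encoded by a string of length at least $N$. Say that $S\subseteq\mathcal N$ \emph{can fail} if some $\bm\xi\in\Xi$ vanishes on $S$. Call $\mathfrak U$ \emph{certifiable} if there is a nondeterministic polynomial-time algorithm that, given $\Xi\in\mathfrak U$ and $S$, accepts if and only if $S$ cannot fail.

\begin{theorem}\label{thm:det}
The following are equivalent.
\begin{itemize}
\item[\rm(a)] The class $\mathfrak U$ is certifiable.
\item[\rm(b)] For all instances with $\Xi\in\mathfrak U$ and all $K$, a $K$-dominating formulation can be computed deterministically in time polynomial in $K$ and the length of the instance.
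\item[\rm(c)] Statement {\rm(b)} holds for $K=1$.
\end{itemize}
If the algorithm in {\rm(a)} is deterministic, the only integer variables needed in {\rm(b)} are $\bm x,\bm y^1,\dots,\bm y^K$.
\end{theorem}

\begin{proof}[Proof Sketch]
Given (a), we encode by linear constraints a circuit that computes the lists of Lemma~\ref{lem:list} and verifies that no listed set is exposed. Given (c), we use a graph in which only one node can be covered, and only by the nodes of $S$.
\end{proof}

Under Assumption~\ref{ass:up} with rational data, a deterministic algorithm exists, because $S$ can fail if and only if $\one-\one_S\in\Xi$. One also exists for explicit lists of scenarios. The same is true for the binary points of an integral polytope in $[0,1]^N$ given by rational inequalities, where one tests whether a face is empty. Sets of the last two kinds need not be upward closed. The polynomial in Theorem~\ref{thm:det} has a large degree, so Theorem~\ref{thm:main} is the better basis for computation.

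\textbf{Constraint Generation.} Like the MILP of~\cite{source}, Problem~\eqref{eq:milp} separates into blocks once $\bm x$ and $\bm y$ are fixed. Drawing the probes after each master problem has been solved makes the union bound over schemes unnecessary. Fix $\epsilon\in(0,1)$ and start with $\mathcal P=\emptyset$. In iteration $i=1,2,\dots$, solve~\eqref{eq:milp}, and stop if it is infeasible. Otherwise draw $L_i:=\lceil\ln(i(i+1)/\epsilon)\rceil$ fresh rounds on each $\mathcal N_c$, $c\in\mathcal C_0$. If one of these $2KNL_i$ probes rejects the current solution, add it to $\mathcal P$ and continue. If none does, return the current $(\bm x,\tau)$.

\begin{proposition}\label{prop:cg}
Under Assumption~\ref{ass:up}, the method terminates. It reports infeasibility only if $\OPT_K=-\infty$, and otherwise returns $\tau\ge\OPT_K$. The probability that it returns a pair with $\tau>\val(\bm x)$ is at most $\epsilon$.
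\end{proposition}

\textbf{Conclusion.} In fair robust graph covering, the guarantees of $K$-adaptability can be obtained from an MILP of size polynomial in both $N$ and $K$. Our results concern the size of the formulation. Solving it remains $\NP$-hard, since the case $\Xi=\{\one\}$ contains maximum coverage, and we have not tested its running time on data.

\appendix

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:price}}

We use the fact that feasibility of an MILP with rational data is in $\NP$~\cite[Section~4.8.2]{ccz}. Throughout this section, $C=1$, $W=0$, $I=N$, and $\Xi$ is the budget set.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\varphi$ be a 3-CNF formula with $n$ variables and $m$ distinct nonempty clauses. Add unused variables if necessary, and split the variables into $K$ parts of size $s:=\lceil n/K\rceil$. Let $U$ be the set of pairs $(i,\zeta)$ in which $\zeta$ is an assignment to the variables of clause $i$ that satisfies this clause. Then $m\le|U|\le7m$.

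The node set is the disjoint union of $U$, of sets $B_1,\dots,B_K$ of size $|U|$ each, and of sets $P_1,\dots,P_K$, where $P_k$ consists of the $2^s$ assignments to the $k$th part. For $\alpha\in P_k$, put
\[
\delta(\alpha):=B_k\cup\{(i,\zeta)\in U:\zeta\text{ and }\alpha\text{ disagree on some variable}\}.
\]
For all other nodes, $\delta$ is empty. Let $J:=(K+1)|U|-m$. We claim that $\OPT_K\ge2^s$ if and only if $\varphi$ is unsatisfiable.

Take $\alpha_k\in P_k$ for each $k$. A pair $(i,\zeta)$ lies outside $\bigcup_k\delta(\alpha_k)$ exactly when $\zeta$ is the restriction of $(\alpha_1,\dots,\alpha_K)$ to clause $i$. So there is one such pair for each satisfied clause and none for any other clause. It follows that
\begin{equation}\label{eq:sat}
\Big|\bigcup_k\delta(\alpha_k)\Big|\le J\quad\Longleftrightarrow\quad(\alpha_1,\dots,\alpha_K)\text{ satisfies }\varphi .
\end{equation}

Suppose that $\varphi$ is unsatisfiable, and let $\bm x=\one$. By~\eqref{eq:sat}, no scenario leaves a node of every $P_k$ uncovered. The schemes $\one_{P_1},\dots,\one_{P_K}$ therefore give $\OPT_K\ge2^s$.

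Conversely, suppose that $\bm x$ and $\bm y^1,\dots,\bm y^K$ attain a value of at least $2^s$ in~\eqref{eq:kadapt}. For each $k$, consider the scenario in which $U$ and all $B_l$ with $l\ne k$ fail. It has $K|U|\le J$ failures, and all covered nodes lie in $P_k$. Hence one of the schemes equals $\one_{P_k}$. As there are only $K$ schemes, they are precisely $\one_{P_1},\dots,\one_{P_K}$. If $(\alpha_1,\dots,\alpha_K)$ satisfied $\varphi$, then $\bigcup_k\delta(\alpha_k)$ could fail by~\eqref{eq:sat}, and every scheme would be infeasible in that scenario. Thus $\varphi$ is unsatisfiable, which proves the claim.

Consequently, $\varphi$ is unsatisfiable if and only if an exact formulation with the added constraint $\tau\ge2^s$ is feasible. The instance has $N\le K2^s+7m(K+1)$ nodes. Taking $K=n$ gives an instance of polynomial size, which proves the first assertion. For the second, fix $K$, so that $N\le2^{n/K}n^{O(1)}$. Building the instance, computing the formulation and verifying its feasibility take nondeterministic time $O(N^{\kappa(K)})$, where $\kappa(K)/K\to0$ as $K\to\infty$. It remains to choose $K$ with $\kappa(K)/K<\epsilon$.
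\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logK}]
Take an undirected simple graph with $m$ edges and an integer $J\ge2$. Create a node for every vertex and every edge. For an edge node, let $\delta$ consist of its two endpoints. For a vertex node, let $\delta$ be empty. The choice $\bm x=\one$ is optimal, and an edge node is then uncovered exactly when both endpoints fail. Hence $\OPT\ge m-\binom J2+1$ if and only if the graph has no clique of size $J$. For $K=2^N$, every $K$-dominating formulation has optimal value $\OPT$. Computing one in time polynomial in $N$ would thus place the complement of the clique problem in $\NP$.
\end{proof}

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:solution}}

Let $D(\bm x,\bm\xi)$ denote the set of uncovered nodes. For $T\subseteq\mathcal N$, let
\[
\Gamma_{\bm x}(T):=\{\nu\in\mathcal N:x_\nu=1\text{ and }\nu\in\delta(n)\text{ for some }n\in T\}.
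\]
Then $T$ is exposed if and only if $\Gamma_{\bm x}(T)$ can fail.

\subsection{Equivalent Reformulation}

\begin{proof}[Proof of Lemma~\ref{lem:reform}]
(a) The scheme $\bm y^k$ is feasible in scenario $\bm\xi$ if and only if $Y_k\cap D(\bm x,\bm\xi)=\emptyset$. Hence every scenario has a feasible scheme if and only if no set $D(\bm x,\bm\xi)$ is a transversal. This is the same as saying that no transversal is exposed, and the ``if'' part follows.

For the converse, take schemes that attain $\val_K(\bm x)\ge\tau$. Every scenario has a feasible scheme of size at least $\tau$. Since $\Xi\ne\emptyset$, at least one scheme has size at least $\tau$. Replace every scheme of size less than $\tau$ by a copy of it. Every scenario still has a feasible scheme, so no transversal of the new schemes is exposed.

(b) If $\bm x$ is not fair, there are $c\in\mathcal C$ and $\bm\xi\in\Xi$ with $F_c(\bm x,\bm\xi)<W|\mathcal N_c|\le|Y_k\cap\mathcal N_c|$ for all $k$. If $\bm x$ is fair, there is $\bm\xi\in\Xi$ with $F_0(\bm x,\bm\xi)<\tau\le|Y_k|$ for all $k$, and we take $c=0$. In both cases $D(\bm x,\bm\xi)\cap\mathcal N_c$ is exposed and is large in $\mathcal N_c$.
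\end{proof}

\subsection{Random Probes}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $Z_k:=V\setminus Y_k$. Since $D$ is large in $V$, it is a transversal and $|Z_k|<|D|$ for every $k$.

Consider sequences $s=(s_1,\dots,s_j)$ of distinct elements of $D$, including the empty sequence, and write $|s|=j$. Call $s$ \emph{completable} if $\{s_1,\dots,s_j,v\}$ is a transversal for some $v\in D$. Call it \emph{critical} if it is completable and no proper initial segment of it is completable.

Any sequence has at most one critical initial segment. An ordering of all of $D$ is completable, so it has exactly one. Write $(a)_j:=a(a-1)\cdots(a-j+1)$, with $(a)_0:=1$. A uniformly random ordering of $D$ begins with $s$ with probability $1/(|D|)_{|s|}$. Therefore
\begin{equation}\label{eq:kraft}
\sum_{s\text{ critical}}\frac1{(|D|)_{|s|}}=1 .
\end{equation}

The entries of a critical sequence do not form a transversal. This is clear for $j=0$. For $j\ge1$, the segment $(s_1,\dots,s_{j-1})$ would otherwise be completable with $v=s_j$. So every critical sequence is contained in at least one $Z_k$.

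The ordering that $\pi^k$ induces on $Z_k$ is uniformly random. Let $\rho_k$ be the probability that it begins with a critical sequence. Distinct critical sequences give disjoint events. Using $|Z_k|<|D|$ and then~\eqref{eq:kraft}, we obtain
\[
\sum_{k\in\mathcal K}\rho_k
=\sum_{k\in\mathcal K}\ \sum_{\substack{s\text{ critical}\\ s\subseteq Z_k}}\frac1{(|Z_k|)_{|s|}}
\ \ge\ \sum_{k\in\mathcal K}\ \sum_{\substack{s\text{ critical}\\ s\subseteq Z_k}}\frac1{(|D|)_{|s|}}
\ \ge\ 1 .
\]
The orderings $\pi^k$ are independent. Hence, with probability $1-\prod_k(1-\rho_k)\ge1-\exp(-1)$, there is a $k$ for which the ordering induced on $Z_k$ begins with a critical sequence $(s_1,\dots,s_j)$.

In that event, choose $v\in D$ such that $T:=\{v,s_1,\dots,s_j\}$ is a transversal. The nodes $s_1,\dots,s_j$ lie outside $Y_k$, so $v\in Y_k$. Moving $v$ to the front of $\pi^k$ therefore does not change the ordering induced on $Z_k$, and $T$ occurs in the chain of the probe associated with $k$ and $v$. This probe has an output, which is contained in $T\subseteq D$.
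\end{proof}

\subsection{MILP Formulation}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Put $T_0:=\emptyset$, and note that $T_j=\{\sigma_i:i\le j,\ z_i=1\}$.

Suppose that $p$ accepts. Set $w_{lj}:=1$ if $T_j\cap Y_l=\emptyset$ and $w_{lj}:=0$ otherwise. This satisfies~\eqref{eq:b1}. If $p$ has no output, then $w_{lm}=1$ for some $l$, and setting all other variables to zero satisfies~\eqref{eq:b2}--\eqref{eq:b5}.

If $p$ has an output $T=T_h$, where $h$ is the first index at which the chain is a transversal, then $T$ is not exposed. Let $S:=\Gamma_{\bm x}(T)$. Then $\one-\one_S\notin\Xi$, so some row $r$ has $\bm a_r^\top(\one-\one_S)\le b_r-1$. Set $\mu_r:=1$, $\bm f^r:=\one_S$, and $u_j:=z_j$ for $j\le h$. Set all remaining variables to zero. Constraint~\eqref{eq:b2} holds because $T_{j-1}$ is not a transversal for $j\le h$. Constraint~\eqref{eq:b3} holds by the definition of $S$. Constraints~\eqref{eq:b4} and~\eqref{eq:b5} hold by the choice of $r$.

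Conversely, take a feasible solution of $\mathcal B(p)$. If $p$ has no output, it accepts. Otherwise define $T=T_h$ and $S$ as above. For every $l$ there is $i\le h$ with $z_i=y^l_{\sigma_i}=1$. By~\eqref{eq:b1}, $w_{lj}=0$ for all $l$ and all $j\ge h$. By~\eqref{eq:b2}, $u_j=0$ unless $\sigma_j\in T$. By~\eqref{eq:b3}, every $\bm f^r$ vanishes outside $S$. By~\eqref{eq:b5}, $\mu_r>0$ for some $r$.

Now~\eqref{eq:b4} shows that $\bm\xi':=\one-\bm f^r/\mu_r$ lies in the box $\{\bm\xi:\one-\one_S\le\bm\xi\le\one\}$ and satisfies $\bm a_r^\top\bm\xi'\le b_r-1$. A linear function attains its minimum over this box at a vertex. Hence there is a binary vector $\bm\xi''\ge\one-\one_S$ with $\bm\xi''\notin\Xi$. If $T$ were exposed, some $\bm\xi\in\Xi$ would satisfy $\bm\xi\le\one-\one_S\le\bm\xi''$, contrary to Assumption~\ref{ass:up}. So $p$ accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
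We first verify (D1) for an arbitrary family $\mathcal P$. If $\tau\le\val_K(\bm x)$, take the schemes provided by Lemma~\ref{lem:reform}(a). No transversal is exposed, so every probe accepts. By Proposition~\ref{prop:block}, $(\bm x,\bm y,\tau)$ extends to a feasible solution of~\eqref{eq:milp}.

(a) Let $L:=(K+2)N$. The number of probes is $L\sum_{c\in\mathcal C_0}K|\mathcal N_c|=2K(K+2)N^2$. Call $\mathcal P$ \emph{complete} if, for every $c\in\mathcal C_0$, all $Y_1,\dots,Y_K\subseteq\mathcal N$ and every $D$ that is large in $\mathcal N_c$, some probe of a round on $\mathcal N_c$ has an output contained in $D$. This property does not involve $\mathcal E$, $I$, $W$ or $\Xi$.

For a given $c$, the requirement depends only on the $K+1$ subsets $Y_1\cap\mathcal N_c,\dots,Y_K\cap\mathcal N_c$ and $D$ of $\mathcal N_c$. A sum of numbers that are each at least two is at most their product. So the number of requirements is at most
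\[
2^{(K+1)N}+\sum_{c\in\mathcal C}2^{(K+1)|\mathcal N_c|}\ \le\ 2\cdot2^{(K+1)N}.
\]
By Lemma~\ref{lem:round}, each fails with probability at most $\exp(-L)$. Since $L\ge3$, the family is incomplete with probability at most
\[
2\cdot2^{(K+1)N}\exp(-L)\ =\ 2^{-N}\cdot2^{L+1}\exp(-L)\ \le\ 2^{-N}.
\]

Suppose that $\mathcal P$ is complete and that a feasible solution of~\eqref{eq:milp} has $\tau>\val(\bm x)$. By Lemma~\ref{lem:reform}(b), some exposed set $D$ is large in some $\mathcal N_c$. A probe $p\in\mathcal P$ has an output contained in $D$. This output is exposed, so $p$ rejects. By Proposition~\ref{prop:block}, $\mathcal B(p)$ is infeasible, a contradiction. This proves (D2).

(b) Take a feasible solution of~\eqref{eq:milp}, and suppose that some transversal is exposed. It contains an inclusion-minimal transversal $T$, which is also exposed. For every $v\in T$, minimality gives an index $k$ with $T\cap Y_k=\{v\}$. In particular $1\le|T|\le K$. Let $\sigma$ list $T$ in increasing order, and choose $k$ with $T\cap Y_k=\{\sigma_1\}$. The chain of the probe $(k,\sigma)$ ends in $T$. So this probe rejects, contrary to Proposition~\ref{prop:block}. Hence no transversal is exposed, and Lemma~\ref{lem:reform}(a) gives $\tau\le\val_K(\bm x)\le\val(\bm x)$.

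For the count, every nonempty set of at most $K$ nodes is the set of nonzero entries of at least $K$ vectors in $\{0,\dots,N\}^K$. The zero vector is not among them, so the inequality is strict.
\end{proof}

\subsection{Deterministic Construction}

We use two published facts. For a regular undirected multigraph, let $\lambda$ be the second largest absolute value of an eigenvalue of its random walk matrix.
\begin{itemize}
\item[(E1)] For every $Q\ge2$, the explicit $8$-regular Margulis--Gabber--Galil multigraph on $Q^2$ vertices has $\lambda\le5\sqrt2/8$~\cite[Theorem~8.2]{hlw}. Taking a fixed power gives, for an absolute constant $\Delta$, a $\Delta$-regular multigraph on $Q^2$ vertices with $\lambda\le1/32$, computable in time polynomial in $Q$.
\item[(E2)] A random walk of $t$ steps from a uniformly random vertex stays inside a given vertex set of density $\beta$ with probability at most $(\beta+\lambda)^t$. This is due to Ajtai, Koml\'os and Szemer\'edi and to Alon, Feige, Wigderson and Zuckerman, see~\cite[Theorem~3.6]{hlw}.
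\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $n:=|V|$ and $s:=\min_k|Y_k|$. A set $D\subseteq V$ is large exactly when $|V\setminus D|<s$. If $s=0$, return the empty list. Otherwise shrink each $Y_k$ to a subset of size $s$. This does not change the large sets, and every transversal of the smaller sets is a transversal of the original ones. So assume that $|Y_k|=s$ for all $k$.

\emph{Step 1: a family of samples.} Let $Q$ be the power of two with $8n\le Q<16n$, and identify $V$ with a subset of the field $\mathbb F_Q$. Place the $\Delta$-regular multigraph of (E1) on the vertex set $\Omega:=\mathbb F_Q^2$. Put $t:=\lceil32\ln(2K)\rceil$. Let $\mathcal H$ be the family of all subsets of vertex sets of $t$-step walks. Every $H\in\mathcal H$ has at most $t+1$ elements, and
\[
|\mathcal H|\le Q^2\Delta^t2^{t+1}\le n^2(2K)^{O(1)}.
\]

The algorithm carries out Steps 2 and 3 for every $i\in\mathcal K$ and every $d\in\{1,\dots,n\}$.

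\emph{Step 2: choice of a labeling.} Call $k\in\mathcal K$ \emph{near} if $|Y_i\setminus Y_k|\le2d$, and \emph{far} otherwise. Let $q$ be the power of two with $4d\le q<8d$. It divides $Q$, so we can fix a map $\phi:\mathbb F_Q\to\{1,\dots,q\}$ whose fibers have equal size. For a labeling $g:V\to\{1,\dots,q\}$, for $\omega=(\omega_1,\omega_2)\in\Omega$ and for $H\in\mathcal H$, define
\[
X_g(\omega):=\{v\in V:\phi(\omega_1v+\omega_2)=g(v)\},\qquad X_g(H):=\bigcup_{\omega\in H}X_g(\omega),
\]
and
\[
\Phi(g):=\sum_{H\in\mathcal H}\ \sum_{k\text{ near}}2^{|X_g(H)\cap(Y_i\setminus Y_k)|}.
\]
For fixed $H$ and uniformly random $g$, the events $v\in X_g(H)$ are independent, and each has probability at most $(t+1)/q$. Hence
\begin{equation}\label{eq:phi}
\mathbb E\,\Phi(g)\ \le\ K|\mathcal H|\Big(1+\frac{t+1}q\Big)^{2d}\ \le\ K|\mathcal H|\exp\Big(\frac{t+1}2\Big)\ \le\ n^2(2K)^{O(1)}.
\end{equation}
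Each summand of $\Phi$ is a product of factors that depend on distinct single labels $g(v)$. Its conditional expectation, given some of the labels, can therefore be computed exactly in polynomial time. Following the method of conditional expectations, fix the labels one at a time without increasing the conditional expectation of $\Phi$. This yields a labeling $g$ for which $\Phi(g)$ obeys the bound in~\eqref{eq:phi}.

\emph{Step 3: the list.} With this $g$, enumerate the sets
\begin{equation}\label{eq:listed}
(X_g(H)\setminus Y_i)\cup U\cup\{v\}
\qquad\text{for }H\in\mathcal H,\ \ k\text{ near},\ \ U\subseteq X_g(H)\cap(Y_i\setminus Y_k),\ \ v\in V,
\end{equation}
and add those that are transversals to the list. There are $n\Phi(g)$ choices in~\eqref{eq:listed}, so the total running time is polynomial in $n$ and $K$.

\emph{Step 4: a good sample exists.} Let $D$ be large in $V$. Choose $i$ to minimize $|Y_i\cap D|$, and let $d\ge1$ be the minimum. Consider the iteration $(i,d)$ and its labeling $g$. The set $M:=V\setminus(D\cup Y_i)$ satisfies
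\[
|M|=|V\setminus D|-|Y_i\setminus D|<s-(s-d)=d.
\]
Define
\[
S_k:=Y_k\cap D\quad\text{for near }k,\qquad S_k:=(Y_k\setminus Y_i)\cap D\quad\text{for far }k.
\]
These sets are disjoint from $M$, and each has at least $d$ elements. For near $k$, this follows from the choice of $i$. For far $k$, we have $S_k=(Y_k\setminus Y_i)\setminus M$ and $|Y_k\setminus Y_i|=|Y_i\setminus Y_k|>2d$.

Call $\omega\in\Omega$ \emph{good for $k$} if $X_g(\omega)$ meets $S_k$ and misses $M$. For our fixed $g$ and uniformly random $\omega$, the events $v\in X_g(\omega)$ are pairwise independent, and each has probability $1/q$. Fix $S'\subseteq S_k$ with $|S'|=d$. For each $v\in S'$, the event $X_g(\omega)\cap(S'\cup M)=\{v\}$ has probability at least $1/q-2d/q^2$. These $d$ events are disjoint. So the set of $\omega$ that are good for $k$ has density at least
\[
\frac dq\Big(1-\frac{2d}q\Big)\ \ge\ \frac18\cdot\frac12\ =\ \frac1{16}.
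\]
By (E2), a random $t$-step walk contains no vertex that is good for $k$ with probability at most $(31/32)^t\le1/(2K)$. Hence some walk contains a good vertex for every $k$. Let $H\in\mathcal H$ consist of one such vertex for each $k$. Then $X:=X_g(H)$ misses $M$ and meets every $S_k$.

\emph{Step 5: $D$ contains a listed set.} Since $X$ misses $M$, we have $X\setminus Y_i\subseteq D$. Since $X$ meets every $S_k$, the set $X\setminus Y_i$ meets $Y_k$ for every far $k$, and
\[
X\cap D=(X\setminus Y_i)\cup(X\cap Y_i\cap D)
\]
is a transversal. Choose an inclusion-minimal $U'\subseteq X\cap Y_i\cap D$ such that $T:=(X\setminus Y_i)\cup U'$ is a transversal. Then $T\subseteq D$. Also $U'\ne\emptyset$, because $T$ meets $Y_i$.

Pick $v\in U'$ and put $U:=U'\setminus\{v\}$. By minimality, $(X\setminus Y_i)\cup U$ misses some $Y_k$. This $k$ must be near, and $U\subseteq X\cap(Y_i\setminus Y_k)$. Thus $T$ has the form~\eqref{eq:listed} and is on the list.
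\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a)$\Rightarrow$(b). Consider the following nondeterministic procedure, whose input is an instance together with binary vectors $\bm x,\bm y^1,\dots,\bm y^K$. For each $c\in\mathcal C_0$, it computes the list of Lemma~\ref{lem:list} for $V=\mathcal N_c$ and the sets $Y_k\cap\mathcal N_c$. For each listed set $T$, it runs the algorithm of (a) on $\Gamma_{\bm x}(T)$. It accepts if all these runs accept. The procedure takes time polynomial in $K$ and the length of the instance. It has an accepting run if and only if no listed set is exposed.

By the standard simulation of algorithms by circuits, we can compute from the instance, in polynomial time, a Boolean circuit of AND and NOT gates that evaluates this procedure. Its inputs are $\bm x$, $\bm y$ and the nondeterministic bits. Introduce a binary variable for each nondeterministic bit and a continuous variable for each gate. For a NOT gate with input $\alpha$ and output $\gamma$, impose $\gamma=1-\alpha$. For an AND gate with inputs $\alpha,\beta$ and output $\gamma$, impose
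\[
\gamma\ge0,\qquad\gamma\le\alpha,\qquad\gamma\le\beta,\qquad\gamma\ge\alpha+\beta-1.
\]
By induction along the circuit, binary inputs force every gate variable to its Boolean value. Require the output of the circuit to be one, and use this system in place of the blocks in~\eqref{eq:milp}.

Every listed set is a transversal of $Y_1,\dots,Y_K$, so (D1) follows from Lemma~\ref{lem:reform}(a). If a feasible solution had $\tau>\val(\bm x)$, then Lemma~\ref{lem:reform}(b) would give an exposed set that is large in some $\mathcal N_c$. By Lemma~\ref{lem:list} it would contain a listed set, which would also be exposed. This is impossible, so (D2) holds. If the algorithm of (a) is deterministic, there are no nondeterministic bits, and $\bm x,\bm y$ are the only integer variables.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Given $\Xi\in\mathfrak U$ and $S\subseteq\mathcal N$, take $C=1$, $W=0$, $I=N$, $\delta(1)=S$, and $\delta(n)=\emptyset$ for $n\ne1$. If $S$ cannot fail, then $\bm x=\one$ covers node $1$ in every scenario, so $\val_1(\one)=1$. If $S$ can fail, then $\val(\bm x)=0$ for every $\bm x$. Thus a $1$-dominating formulation has a feasible solution with $\tau\ge1$ if and only if $S$ cannot fail. Feasibility of an MILP is in $\NP$, so $\mathfrak U$ is certifiable.
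\end{proof}

\section{Supplemental Material: Constraint Generation}

\begin{proof}[Proof of Proposition~\ref{prop:cg}]
By Proposition~\ref{prop:block}, every added block excludes the current pair $(\bm x,\bm y)$. There are finitely many such pairs, so the method terminates. The proof of Theorem~\ref{thm:main} establishes (D1) for every family $\mathcal P$. Hence, if $\OPT_K>-\infty$, every master problem is feasible and has value at least $\OPT_K$.

Condition on the history up to the solution of the $i$th master problem, and suppose that this solution has $\tau>\val(\bm x)$. By Lemma~\ref{lem:reform}(b), some exposed set is large in some $\mathcal N_c$. The $L_i$ new rounds on $\mathcal N_c$ are independent of the history. By Lemma~\ref{lem:round}, all of their probes accept with probability at most $\exp(-L_i)\le\epsilon/(i(i+1))$. The sum of these bounds over $i\ge1$ is $\epsilon$.
\end{proof}

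\end{document}
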